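# Bivariate Causal Discovery for Categorical Data with an Unknown Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification with optimal label permutation (COLP) identifies the causal direction between two categorical variables for almost all parameters, provided that both directions use the same known, real analytic link function. We study what happens without this requirement. For fixed links, we show that analyticity is unnecessary and that the two links may differ. We then let the link be unknown within a nonparametric class that contains all log-concave distributions. If the cause has $S$ categories and the regression coefficients lie in a bounded interval, the fraction of parameters that admit an anti-causal model is at most $(C/S)^S$. This rate is optimal: for probit, logit, and complementary log-log mechanisms, the fraction is at least $(c/S)^S$. Outside the exceptional set, comparing likelihoods maximized over the link recovers the causal direction consistently.

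## 1 Introduction

Observational data can distinguish a cause from its effect only when the causal mechanism is restricted. For continuous data, the restriction need not specify the noise distribution: additive noise and post-nonlinear models are identifiable, outside special cases, with unknown noise (Hoyer et al., 2009; Zhang and Hyvärinen, 2009). Those proofs differentiate the joint density, so they do not apply to a contingency table.

For discrete data, identifiability results are available when the noise is additive (Peters et al., 2011), when the cause acts through a compact hidden representation (Cai et al., 2018), when the exogenous variable has low entropy (Compton et al., 2020), when the mechanism is a uniform channel (Figueiredo and Oliveira, 2023), and when it is an ordinal regression (Ni and Mallick, 2022); see Ni (2026) for a review. The work closest to ours is the COLP model of Ni (2022), an ordinal regression in which the order of the categories is a parameter. Theorem 1 of that paper gives identifiability for almost all parameters when both directions share a fixed real analytic link with nowhere vanishing derivative. More recently, Mishra and Mitra (2026) oriented edges between ordered-logit and exponential-family variables at every parameter value, also with known links. Zeng et al. (2026) gave a nonparametric result for non-injective latent mechanisms, which requires one continuous observed variable.

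The link is the distribution function of an unobserved noise, and it is rarely known. This is especially true in the anti-causal direction. Ruling out a probit model from $Y$ to $X$ says little if a slightly different link fits exactly. To our knowledge, no earlier result on COLP or on ordinal causal discovery between two categorical variables addresses this possibility.

In this paper, we make the link a parameter. We first show that the conclusion of Ni (2022) holds for every strictly increasing causal link and every fixed anti-causal link. It also survives up to $S-3$ unknown shape parameters. Our main result concerns nonparametric classes of links. There the non-identifiable parameters can have positive volume, and we determine this volume up to a factor exponential in $S$: it is of order $S^{-S}$. Measuring identifiability by a fraction that vanishes as the number of categories grows follows Compton et al. (2020).

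## 2 Proposed Method

Section 2.1 describes the classes of links, Section 2.2 the competing causal models, and Section 2.3 the results.

### 2.1 Classes of Link Functions

A *link* is a distribution function on $\mathbb R$. Suppose that a link $G$ has a density $g$ that is positive and locally absolutely continuous on the interval $\{0<G<1\}$. For $0<u<1$, define

$$
I(u)=g(G^{-1}(u)),\qquad H(u)=u(1-u)\frac{I'(u)}{I(u)}.
$$

Here $I$ is the density-quantile function (Parzen, 1979). The function $H$ equals $G(1-G)g'/g^2$ at $G^{-1}(u)$, the quantity bounded in the condition of Csörgő and Révész (1978). Conversely, every positive, locally absolutely continuous $I$ defines a link through $G^{-1}(u)=\int_{1/2}^u dv/I(v)$. We consider two classes.

* $\mathcal L$ consists of all links with a log-concave density. Since $I'=(\log g)'\circ G^{-1}$, these are the links with concave $I$ (Bobkov, 1996). Examples are the probit, logit, complementary log-log, and Laplace links.
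* $\mathcal G_\Lambda$ consists of all links for which a version of $H$ satisfies $|H|\le\Lambda$ and has total variation at most $\Lambda$ on every interval over which $\operatorname{logit}u$ increases by one.

We show in Lemma 1 that $\mathcal L\subset\mathcal G_7$. The second class also allows heavy tails and several modes. Indeed, for smooth $g$,

$$
\frac{dH}{d\operatorname{logit}u}=(1-2u)H-2H^2+\frac{G^2(1-G)^2g''}{g^3},
$$

so $G$ belongs to some $\mathcal G_\Lambda$ whenever $H$ and the last term are bounded. This covers Student's $t$ distributions and finite normal mixtures.

### 2.2 COLP-Based Causal Discovery with an Unknown Link

Let $X\in\{1,\dots,S\}$ and $Y\in\{1,\dots,L\}$ with $S\ge3$ and $L\ge2$. As in Ni (2022), we assume that there is no unmeasured confounder. The causal model $M_0:X\to Y$ is

$$
P(X=s)=\omega_s>0,\qquad P(\sigma(Y)\le \ell\mid X=s)=F(\gamma_\ell-\beta_s),
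$$

where $\sigma$ is a permutation and $-\infty=\gamma_0<\gamma_1=0<\dots<\gamma_L=\infty$. The true link $F$ is assumed to be strictly increasing, so all cells of the joint table are positive. The anti-causal model $M_1:Y\to X$ has an arbitrary marginal for $Y$ and

$$
P(\pi(X)\le j\mid Y=\ell)=G(\eta_j-\alpha_\ell),\qquad j=1,\dots,S-1, \tag{1}
$$

where $\pi$ is a permutation and $G$ is a link.

We call a table, or the parameters of $M_0$ that generate it, *$G$-reversible* if (1) holds for some $(\boldsymbol\alpha,\boldsymbol\eta,\pi)$. For a class $\mathcal G$ of links, *$\mathcal G$-reversible* means $G$-reversible for some $G\in\mathcal G$. In the second notion, the anti-causal link may be tailored to the table.

### 2.3 Identifiability

We begin with an illustration of why (1) restricts the table even when $G$ is unknown. Label $Y$ so that $\sigma$ is the identity, and put

$$
A_j=P(X\le j\mid Y=1),\quad B_j=P(X\le j\mid Y=L),\quad r_s=\frac{B_s-B_{s-1}}{A_s-A_{s-1}}. \tag{2}
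$$

**Proposition 1.** *If $\beta_1<\dots<\beta_S$ and the table is $\mathcal L$-reversible, then*

$$
\frac{r_{s+1}}{r_s}\le\frac{B_{s+1}}{B_{s-1}}\cdot\frac{1-A_{s-1}}{1-A_{s+1}},\qquad 2\le s\le S-2.
$$

Thus the likelihood ratio cannot change much across two rare central categories. For example, take the logit link with $S=4$, $L=3$, $\gamma_2=\log2$, $(e^{\beta_s})_s=(\frac12,1,2,4)$, and $\boldsymbol\omega=(9,1,1,9)/20$. For $s=2$, the left side is $9/4$ and the right side is $(79/54)^2<9/4$. Hence no log-concave link reverses this model, or any model close to it.

Our first theorem concerns links that are fixed or known up to finitely many parameters.

**Theorem 1.**

*(a) Let $F$ be any strictly increasing link and let $G$ be any link. For every $(\boldsymbol\omega,\boldsymbol\gamma,\sigma)$, the set of $G$-reversible $\boldsymbol\beta\in\mathbb R^S$ has Lebesgue measure zero.*

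*(b) Let $F$ have a continuous positive density. Let $\mathcal G=\{G_\theta\}$, where $\theta$ ranges over an open subset of $\mathbb R^k$ and $G_\theta(z)$ is continuously differentiable in $(\theta,z)$ with positive derivative in $z$. If $k\le S-3$, then for every $(\boldsymbol\gamma,\sigma)$ the set of $\mathcal G$-reversible $(\boldsymbol\omega,\boldsymbol\beta)$ has Lebesgue measure zero.*

The proofs follow the references. Theorem 1 of Ni (2022) follows from part (a) by taking $G=F$ analytic. Part (a) does not even require continuity, and it needs no genericity in $\boldsymbol\omega$ or $\boldsymbol\gamma$.

We now turn to nonparametric classes. Fix $F$, $L$, $\boldsymbol\gamma$, $\sigma$, and a compact interval $J$ of length $|J|>0$. Define the reversible fraction

$$
V_S(\boldsymbol\omega;\mathcal G)=|J|^{-S}\operatorname{vol}\{\boldsymbol\beta\in J^S:\ (\boldsymbol\omega,\boldsymbol\beta,\boldsymbol\gamma,\sigma)\text{ is }\mathcal G\text{-reversible}\},
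$$

and let $\overline V_S(\mathcal G)$ be its average over $\boldsymbol\omega$ uniform on the simplex.

**Theorem 2.** *Let $F$ have a continuous positive density and let $\Lambda\ge7$. There is a constant $C$, depending only on $F$, $J$, $\Lambda$, and an upper bound on $\gamma_{L-1}$, such that the following hold for all $S\ge3$.*

*(a) On average, and for each $\boldsymbol\omega$,*

$$
\overline V_S(\mathcal G_\Lambda)\le (C/S)^S,\qquad V_S(\boldsymbol\omega;\mathcal G_\Lambda)\le (C/S)^S\big(S\min_s\omega_s\big)^{-2S}.
$$

*(b) For every $\boldsymbol\omega$, however unbalanced, $V_S(\boldsymbol\omega;\mathcal L)\le(C/S)^{S/5}$.*

*(c) If $F$ is the probit, logit, or complementary log-log link, there is $c=c(F,J,\boldsymbol\gamma)>0$ such that*

$$
(c/S)^S\le\overline V_S(\mathcal L)\le\overline V_S(\mathcal G_\Lambda)\le(C/S)^S .
$$

The rate has a simple explanation. Given $\pi$, reversibility forces the coefficients to vary smoothly along that ordering. A typical coefficient is then determined by its two predecessors up to an error of order $S^{-2}$. Summing over orderings gives about $S!\,S^{-2S}$.

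Part (c) shows that, for the standard links, no measure-zero statement is possible over these classes, whatever $S$, $L$, and $\boldsymbol\gamma$ are. Some restriction on $G$ is also necessary. If $L=2$ and $\beta_1<\dots<\beta_S$, the piecewise linear map $T$ through the points $(A_j,B_j)$ is an increasing homeomorphism of $(0,1)$ with $T(t)<t$. Such a map is conjugate to a translation, so $T(G(z))=G(z-1)$ for some continuous link $G$, and (1) holds.

Finally, the direction can be learned without knowing the link.

**Theorem 3.** *Let $\mathcal G$ be $\mathcal L$ or $\mathcal G_\Lambda$. Suppose that independent observations are drawn from $M_0$ with $F\in\mathcal G$, and that the true table is not $\mathcal G$-reversible. For each of $M_0$ and $M_1$, take the supremum of the likelihood over all parameters and all links in $\mathcal G$. Almost surely, the supremum for $M_0$ is strictly larger for all sufficiently large sample sizes.*

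## 3 Conclusion

The identifiability of COLP does not depend on analyticity, and not knowing the link costs only a superexponentially small fraction of the parameters. Several limitations remain. First, we have not optimized the constants in Theorem 2, so its upper bounds may be uninformative for small $S$, where Theorem 1 and Proposition 1 are more useful. Second, we do not claim that the exponent $1/5$ in Theorem 2(b) is sharp. Third, we have treated two variables without confounding. Fourth, we have not studied the computation or the finite-sample performance of the rule in Theorem 3.

## Notation for the Proofs

We label $Y$ so that $\sigma$ is the identity. Whenever a permutation $\pi$ has been fixed, we label $X$ so that $\pi$ is the identity, and use the notation (2). Put

$$
K_\ell(b)=F(\gamma_\ell-b)-F(\gamma_{\ell-1}-b),\qquad \rho_\ell=\sum_s\omega_sK_\ell(\beta_s),\qquad R=K_L/K_1 .
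$$

The function $K_1$ is strictly decreasing, while $K_L$ and $R$ are strictly increasing. By Bayes' rule,

$$
A_s-A_{s-1}=\frac{\omega_sK_1(\beta_s)}{\rho_1},\qquad B_s-B_{s-1}=\frac{\omega_sK_L(\beta_s)}{\rho_L},\qquad r_s=\frac{\rho_1}{\rho_L}R(\beta_s). \tag{3}
$$

Suppose that $G$ has a density-quantile function $I$ as in Section 2.1, and write $Q_{j\ell}=P(X\le j\mid Y=\ell)$. For a positive table, (1) says that $G^{-1}(Q_{j\ell})=\eta_j-\alpha_\ell$. Such $\boldsymbol\eta$ and $\boldsymbol\alpha$ exist if and only if

$$
\int_{Q_{j-1,\ell}}^{Q_{j\ell}}\frac{du}{I(u)}\quad\text{does not depend on }\ell,\qquad j=2,\dots,S-1. \tag{4}
$$

In that case, the increasing map $T(t)=G(G^{-1}(t)+\alpha_1-\alpha_L)$ on $[A_1,A_{S-1}]$ satisfies

$$
T(A_j)=B_j,\qquad T'(t)=I(T(t))/I(t). \tag{5}
$$

## Proof of Proposition 1

We first record a fact that holds for arbitrary $\boldsymbol\beta$:

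**(O)** If the table is $\mathcal L$-reversible, then $G\in\mathcal L$ and $\pi$ can be chosen so that $\boldsymbol\beta$ is nondecreasing along $\pi$.

Replacing $G(z)$ by $1-G(-z)$ and reversing $\pi$ changes the sign of $\delta=\alpha_L-\alpha_1$, so we may assume $\delta\ge0$. Log-concavity gives the usual monotone likelihood ratio inequality

$$
g(z'-\delta)g(z)\ge g(z-\delta)g(z'),\qquad z<z'.
$$

Integrate over $z+\alpha_1\in(\eta_{s-1},\eta_s)$ and $z'+\alpha_1\in(\eta_s,\eta_{s+1})$, where $\eta_0=-\infty$ and $\eta_S=\infty$. This gives $r_{s+1}\ge r_s$, and (O) follows from (3).

Under the hypothesis of the proposition, we may therefore take $\pi$ to be the identity. Since $I$ is positive and concave, $I(u)/u$ is nonincreasing and $I(u)/(1-u)$ is nondecreasing. For $A_{s-1}\le t\le t'\le A_{s+1}$, (5) yields

$$
\frac{T'(t')}{T'(t)}\le\frac{T(t')}{T(t)}\cdot\frac{1-t}{1-t'}\le\frac{B_{s+1}}{B_{s-1}}\cdot\frac{1-A_{s-1}}{1-A_{s+1}}.
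$$

The claim follows because $r_s$ and $r_{s+1}$ are the averages of $T'$ over $[A_{s-1},A_s]$ and $[A_s,A_{s+1}]$. ∎

## Proof of Theorem 1

There are finitely many permutations, so we fix $\pi$. The reversible sets are projections of Borel sets and hence Lebesgue measurable.

**Part (a).** Fix every causal parameter except $\beta_2$. Suppose that two values $\beta_2<\beta_2'$ both satisfy (1), and mark the quantities belonging to the second value by primes. Then $\rho_1'<\rho_1$. The numerators of

$$
A_1=\frac{\omega_1K_1(\beta_1)}{\rho_1},\qquad 1-A_2=\frac{\sum_{s\ge3}\omega_sK_1(\beta_s)}{\rho_1}
$$

are positive and do not involve $\beta_2$. Hence $A_1'>A_1$ and $A_2'<A_2$. Since $G$ is nondecreasing, (1) implies

$$
\eta_1'-\alpha_1'>\eta_1-\alpha_1,\qquad \eta_2'-\alpha_1'<\eta_2-\alpha_1,
$$

and so $\eta_2'-\eta_1'<\eta_2-\eta_1$.

On the other hand, $\rho_L'>\rho_L$. The same argument applied to $B_1$ and $B_2$ gives $\eta_2'-\eta_1'>\eta_2-\eta_1$, a contradiction. Thus at most one value of $\beta_2$ is reversible, and Fubini's theorem finishes the proof.

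**Part (b).** The map

$$
(\boldsymbol\omega,\boldsymbol\beta)\mapsto\big(A_1,\dots,A_{S-1},R(\beta_1),\dots,R(\beta_S)\big)
$$

is a $C^1$ diffeomorphism onto its image, because $R'>0$ and $\omega_s\propto(A_s-A_{s-1})/K_1(\beta_s)$. Fix $A_1,\dots,A_{S-1}$. Reversibility gives $B_j=G_\theta(G_\theta^{-1}(A_j)-\delta)$ for some $(\theta,\delta)$. By (3), the vector $(R(\beta_s))_s$ is then a $C^1$ function of $(\theta,\delta,\rho_L/\rho_1)$. Since $k+2<S$, the image of this function is null in $\mathbb R^S$. Fubini's theorem applies again. ∎

## Proof of Theorem 2

The letter $C$ denotes constants that may change from line to line and never depend on $S$, $\boldsymbol\omega$, $\boldsymbol\beta$, $\pi$, or $G$.

**Lemma 1.** *We have $\mathcal L\subset\mathcal G_7$. For $\mathcal G=\mathcal L$ or $\mathcal G_\Lambda$, the $\mathcal G$-reversible tables form a relatively closed subset of the positive tables.*

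*Proof.* Let $I$ be positive and concave, and let $I'$ be its right derivative. Then $-I/(1-u)\le I'\le I/u$, so $-u\le H\le1-u$. Put $\varphi=u(1-u)/I$. The derivative of $\log\varphi$ with respect to $\operatorname{logit}u$ is $1-2u-H\in[-1,1]$.

On an interval $[u_-,u_+]$ of logit length one, $\varphi$ therefore varies by a factor of at most $e$. Since $H=\varphi I'$, we have $dH=H\,d\log\varphi+\varphi\,dI'$. As $I'$ is monotone, the variation of $H$ on this interval is at most

$$
1+(\max\varphi)\big(|I'(u_-)|+|I'(u_+)|\big)\le1+2e<7.
$$

Now let reversible tables converge to a positive table. Pass to a subsequence with a common $\pi$, and rescale the links so that $I_n(1/2)=1$. By Helly's selection theorem, a further subsequence of the functions $H_n$ converges pointwise to a function $H$ that obeys the same bounds. Hence

$$
I_n(u)=\exp\int_{1/2}^u\frac{H_n(v)}{v(1-v)}\,dv
$$

converges locally uniformly to a positive function $I$ given by the same formula with $H$. Both concavity and (4) pass to the limit. ∎

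In particular, the sets in Theorem 2 are measurable. Choose positive constants $\kappa,c_0,c_1$ such that, on $J$,

$$
\kappa\le K_1,K_L\le1,\qquad R'\ge c_0,\qquad |K_1'|\le c_1 .
$$

Since $R'(b)\ge\kappa F'(-b)$, these constants need depend only on $F$, $J$, and an upper bound on $\gamma_{L-1}$.

For a fixed $\pi$, put $\Omega_j=\omega_1+\dots+\omega_j$. Category $j$ occupies the interval $[\Omega_{j-1},\Omega_j]$. We call $\Omega_1,\dots,\Omega_{S-1}$ the *cut points*, and we call $\min(t,1-t)$ the *depth* of a point $t$. The next lemma eliminates the unknown link.

**Lemma 2.** *Suppose that $\boldsymbol\beta\in J^S$ satisfies (1) with $G\in\mathcal G_\Lambda$. Let $n\ge2$, and let the cut points $\Omega_j,\dots,\Omega_{j+n}$ have depths in $[m,2m]$, with $\Omega_{j+n}-\Omega_j\le m$. Renumber the $n$ categories between them as $1,\dots,n$, and put*

$$
E_i=\frac{R(\beta_{i+1})-R(\beta_i)}{\omega_iK_1(\beta_i)+\omega_{i+1}K_1(\beta_{i+1})},\qquad i=1,\dots,n-1.
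$$

*Then, for a constant $C_1=C_1(\kappa,\Lambda)$,*

$$
|E_1|+\sum_{i=2}^{n-1}|E_i-E_{i-1}|\le C_1/m. \tag{6}
$$

*Proof.* Renumber the cut points and the corresponding $A_i,B_i$ as $0,\dots,n$. These cut points are all within $3m$ of the same endpoint of $[0,1]$. By (3), the conditional probabilities of category $s$ given $Y=1$ and $Y=L$ lie in $[\kappa\omega_s,\omega_s/\kappa]$. Hence $A_0,\dots,A_n,B_0,\dots,B_n$ lie in a closed interval $U$ that has length at most $3m/\kappa$ and distance at least $\kappa m$ from $\{0,1\}$.

Let $\|\cdot\|$ denote the supremum norm plus the total variation. This norm is submultiplicative and does not increase under a monotone change of argument. On $U$, we have $u(1-u)\ge\kappa m/2$. Thus $U$ has logit length at most $6/\kappa^2$, so that $\|H\|\le C$, and also $\|1/(u(1-u))\|\le C/m$. It follows that $\zeta=I'/I$ satisfies

$$
\|\zeta\|\le C/m,\qquad \int_U|\zeta|\le C.
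$$

Rescale $I$ to equal one at some point of $U$, which does not affect (5). Then $\|I\|\le C$ and $\|1/I\|\le C$ on $U$.

The map $T$ sends $[A_0,A_n]$ increasingly into $U$, so (5) gives $\|T'\|\le C$ on $[A_0,A_n]$. Moreover, $T'$ is Lipschitz there, and its derivative has the version

$$
T''=T'\cdot\{T'\cdot(\zeta\circ T)-\zeta\},\qquad \|T''\|\le C/m.
$$

The quantity $D_i=(r_{i+1}-r_i)/(A_{i+1}-A_{i-1})$ is a second divided difference of $T$. Therefore $2D_i$ is a weighted average of $T''$ over $[A_{i-1},A_{i+1}]$. In particular, $|D_1|\le C/m$, and $2|D_i-D_{i-1}|$ is at most the variation of $T''$ on $[A_{i-2},A_{i+1}]$. Each interval $[A_{k-1},A_k]$ is contained in at most three of these intervals, so $\sum_i|D_i-D_{i-1}|\le C/m$. Finally, (3) gives $E_i=(\rho_L/\rho_1^2)D_i$, where $\rho_L/\rho_1^2\le\kappa^{-2}$. ∎

### Part (a)

Fix an integer $q\ge\max(1,2C_1c_1/c_0)$. For each $m=\frac14,\frac18,\dots$, divide each of $(m,2m]$ and $(1-2m,1-m]$ into $q$ equal intervals, which we call *windows* of scale $m$. The windows partition $(0,1)$. Their lengths $p_W$ satisfy

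$$
\sum_Wp_W=1,\qquad Z:=\sum_Wp_W^{1/3}<\infty.
$$

Fix $\boldsymbol\omega$ and $\pi$, and let $N_W$ be the number of cut points in $W$. A category is *inner* to $W$ if both of its endpoints lie in $W$.

Consider a window of scale $m$ with $N_W\ge3$. It has $n=N_W-1$ inner categories. Let $\mathcal B\subset J^n$ be the set of their coefficient vectors that satisfy (6). On $\mathcal B$,

$$
|E_i|\,\omega_{i+1}c_1\le(C_1/m)(m/q)c_1\le c_0/2. \tag{7}
$$

The map $(\beta_1,\dots,\beta_n)\mapsto(\beta_1,E_1,\dots,E_{n-1})$ is injective on $\mathcal B$. Indeed, $\beta_i$ and $E_i$ determine the value at $b=\beta_{i+1}$ of the function $R(b)-E_i\omega_{i+1}K_1(b)$, and this function is strictly increasing on $J$ by (7). The Jacobian matrix of the map is triangular, and on $\mathcal B$,

$$
\frac{\partial E_i}{\partial\beta_{i+1}}
=\frac{R'(\beta_{i+1})-E_i\omega_{i+1}K_1'(\beta_{i+1})}{\omega_iK_1(\beta_i)+\omega_{i+1}K_1(\beta_{i+1})}
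\ge\frac{c_0}{2(\omega_i+\omega_{i+1})}.
$$

The region (6) in $\mathbb R^{n-1}$ is a unimodular linear image of an $\ell_1$ ball, and has volume $(2C_1/m)^{n-1}/(n-1)!$. Since $\sum_i(\omega_i+\omega_{i+1})\le2m$, the arithmetic–geometric mean inequality gives $\prod_i(\omega_i+\omega_{i+1})\le(2m)^{n-1}/(n-1)!$. Changing variables, we obtain

$$
\frac{\operatorname{vol}\mathcal B}{|J|^n}\le\frac{\{8C_1/(c_0|J|)\}^{n-1}}{((n-1)!)^2}\le\frac{C^{N_W}}{(N_W!)^2}. \tag{8}
$$

For $N_W\le2$ we impose no constraint, and the last bound holds with $C\ge2$.

Different windows constrain disjoint sets of coordinates. Summing over permutations therefore gives

$$
V_S(\boldsymbol\omega;\mathcal G_\Lambda)\le C^S\sum_\pi\prod_W(N_W!)^{-2}. \tag{9}
$$

If $\boldsymbol\omega$ is uniform on the simplex, then for each $\pi$ the cut points are the order statistics of $S-1$ independent uniform variables. Thus $(N_W)$ is multinomial with cell probabilities $p_W$. Summing over all count vectors $N$ with total $S-1$,

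$$
\begin{aligned}
\mathbb E\prod_W(N_W!)^{-2}
&=(S-1)!\sum_N\prod_W\frac{p_W^{N_W}}{(N_W!)^3}\\
&\le(S-1)!\Big(\sum_N\prod_W\frac{p_W^{N_W/3}}{N_W!}\Big)^3
=\frac{Z^{3(S-1)}}{((S-1)!)^2}.
\end{aligned}
$$

Together with (9), this proves the first bound.

Now fix $\boldsymbol\omega$ and let $\omega_*=\min_s\omega_s$. The window containing $\Omega_j$ has length at least $\omega_*\min(j,S-j)/(2q)$. Also,

$$
\prod_{j=1}^{S-1}\min(j,S-j)\ge\frac{((S-1)!)^2}{S^{S-1}}\ge(S/e^2)^{S-1}.
$$

Since a multinomial probability is at most one,

$$
\prod_W\frac1{N_W!}\le\frac{\prod_Wp_W^{-N_W}}{(S-1)!}\le\frac1{(S-1)!}\Big(\frac{2qe^2}{S\omega_*}\Big)^{S-1}.
$$

Substituting into (9) and using $S\omega_*\le1$ proves the second bound.

### Part (b)

Fix $\boldsymbol\omega$. Let $V^\pi$ be the fraction of $\boldsymbol\beta\in J^S$ that are nondecreasing along $\pi$ and satisfy (1) with this $\pi$ and some $G\in\mathcal L$. By (O), it suffices to bound $\sum_\pi V^\pi$.

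For each $\pi$, designate as *central* one category whose interval contains $1/2$. For every other category $s$, call its endpoint nearer to $1/2$ its *anchor*, and let $m_s\ge\omega_s$ be the depth of the anchor. This matches the noncentral categories bijectively with the cut points. Call $s$ *thin* if $\omega_s<S^{-20}m_s$, and *thick* otherwise.

*Permutations with fewer than $9S/20$ thick categories.* At least $S/10-3$ of the pairs $(s,s+1)$ consist of two thin categories. For such a pair, apply Lemma 2 with $n=2$ and $m=\max(m_s,m_{s+1})/2$. Its hypotheses hold because $\omega_s+\omega_{s+1}\le4S^{-20}m\le m$. We obtain

$$
c_0|\beta_{s+1}-\beta_s|\le C_1(\omega_s+\omega_{s+1})/m\le4C_1S^{-20}.
$$

Integrating the coordinates successively gives $V^\pi\le C^SS^{60-2S}$. These permutations contribute at most $(C/S)^S$ in total.

*The remaining permutations.* Apply (8) to the inner categories of the windows with $N_W\ge\sqrt S$. The other coordinates, say $k$ of them, must be in nondecreasing order. This independent constraint has probability $1/k!\le e^SS^{-k}$. The number $k$ is at least the number of cut points in windows with $N_W<\sqrt S$. Using $N!\ge(N/e)^N$, we get

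$$
V^\pi\le C^S\prod_W\min(S^{-1},N_W^{-2})^{N_W}.
$$

This product has one factor for each cut point. For the anchor of a thin category, bound the factor by $S^{-1}$. For the anchor of a thick category $s$, bound it by $S^{-1/2}N_W^{-1}\le S^{-1/2}/i_s$, where $i_s$ is the rank of the anchor among the cut points in its window. Absorbing a factor $S$ for the central category into $C^S$,

$$
V^\pi\le C^S\prod_{s\text{ thick}}\frac1{i_s\sqrt S}\prod_{s\text{ not thick}}\frac1S. \tag{10}
$$

To sum (10), return to the original labels and encode $\pi$ as follows. For each thick category, record the window and the rank of its anchor. For each other category, record its position. The code determines $\pi$, because the thick categories fill the unrecorded positions in the order of their anchors.

The anchor of a thick category $s$ has depth in $[\omega_s,S^{20}\omega_s]$, which leaves at most $C\log S$ possible windows. Summing its factor in (10) over windows and ranks gives at most $C(\log S)^2/\sqrt S\le CS^{-4/9}$. Summing the factor of any other category over positions gives one.

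There are at most $2^S$ choices for the set of thick categories, and that set has at least $9S/20$ elements. The total is therefore at most $C^SS^{-(4/9)(9S/20)}=C^SS^{-S/5}$, which proves (b).

### Part (c)

Only the lower bound remains. We construct a concave $I$ that satisfies (4), by prescribing it on $L$ short disjoint intervals.

*Step 1: points and tangent lines.* Let $f=F'$ and $\psi=-f'/f$, and let $\xi$ have density $f$. Direct calculation gives the following table.

| Link | $\psi(z)$ | $f''/f$ | Law of $\psi(\xi)$ |
|---|---|---|---|
| probit | $z$ | $\psi^2-1$ | normal |
| logit | $2F(z)-1$ | $(3\psi^2-1)/2$ | uniform |
| complementary log-log | $e^z-1$ | $\psi^2-\psi-1$ | shifted exponential |

In each case, $\psi$ is strictly increasing, $\psi(\xi)$ has a log-concave density, and $f''/f=\lambda_2\psi^2+\lambda_1\psi+\lambda_0$ with $\lambda_2>0$.

Let $b_0$ be the midpoint of $J$. Let $d_\ell$ and $v_\ell$ be the mean and variance of $\psi(\xi)$ given $\gamma_{\ell-1}<b_0+\xi\le\gamma_\ell$. Differentiating $K_\ell(b)=\int_{\gamma_{\ell-1}}^{\gamma_\ell}f(y-b)\,dy$ gives

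$$
\frac{K_\ell'(b_0)}{K_\ell(b_0)}=d_\ell,\qquad e_\ell:=\frac{K_\ell''(b_0)}{K_\ell(b_0)}=\lambda_2(d_\ell^2+v_\ell)+\lambda_1d_\ell+\lambda_0 .
$$

A nonnegative random variable with a log-concave density has an increasing hazard rate, so its variance is at most its squared mean (Barlow et al., 1963). Let $k\ne\ell$. Under the $\ell$th conditional law, apply this fact to the distance from $\psi(\xi)$ to the endpoint of its range that faces $d_k$. That endpoint lies between $d_\ell$ and $d_k$, so $v_\ell\le(d_k-d_\ell)^2$. Consequently,

$$
\Delta_{k\ell}:=e_k-e_\ell-(\lambda_1+2\lambda_2d_\ell)(d_k-d_\ell)=\lambda_2\{(d_k-d_\ell)^2+v_k-v_\ell\}>0 .
$$

For small $h>0$, put $\bar\rho_\ell=\{K_\ell(b_0-h)+K_\ell(b_0+h)\}/2$ and

$$
\begin{aligned}
u_\ell&=\frac{K_\ell(b_0-h)}{2\bar\rho_\ell}=\frac12-\frac{hd_\ell}2+O(h^3),\\
y_\ell&=\frac{K_\ell(b_0)}{\bar\rho_\ell}=1-\frac{h^2e_\ell}2+O(h^4),\\
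\mu_\ell&=h(\lambda_1+2\lambda_2d_\ell).
\end{aligned}
$$

Then $y_\ell+\mu_\ell(u_k-u_\ell)-y_k=h^2\Delta_{k\ell}/2+O(h^4)$. We may therefore fix $h<|J|/2$ such that the following holds.

**(T)** For each $\ell$, the line through $(u_\ell,y_\ell)$ with slope $\mu_\ell$ is positive on $[0,1]$ and passes strictly above $(u_k,y_k)$ for every $k\ne\ell$.

*Step 2: a set of parameters.* Put $\tau=2\lambda_2h$, $t_1=0$, and $t_s=\omega_2+\dots+\omega_s$. For a small $\varepsilon>0$, to be chosen independently of $S$, let $\mathcal P$ be the set of $(\boldsymbol\omega,\boldsymbol\beta)$ such that

$$
|\omega_1-\tfrac12|\le\varepsilon,\qquad t_{S-1}\le\varepsilon,\qquad|\beta_1-b_0+h|\le\varepsilon,\qquad|\beta_S-b_0-h|\le\varepsilon,
$$

$$
|\beta_s-b_0-\tau(t_{s-1}+t_s)/2|\le\omega_s^2,\qquad 2\le s\le S-1 .
$$

For small $\varepsilon$, all these coefficients lie in $J$ and $\beta_1<\dots<\beta_S$. For consecutive middle categories, this follows from $\beta_{s+1}-\beta_s\ge(\tau/2-\varepsilon)(\omega_s+\omega_{s+1})$.

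*Step 3: every point of $\mathcal P$ is $\mathcal L$-reversible.* Fix a smooth function $\chi$ with compact support in $(0,1)$ and integral one. Define $k_\ell$ on $[0,t_{S-1}]$ by

$$
k_\ell(t)=K_\ell(b_0+\tau t)+a_{\ell s}\,\chi\Big(\frac{t-t_{s-1}}{\omega_s}\Big),\qquad t_{s-1}\le t\le t_s,
$$

where $a_{\ell s}$ is chosen so that $\int_{t_{s-1}}^{t_s}k_\ell=\omega_sK_\ell(\beta_s)$. The error bound for the midpoint rule and the constraint on $\beta_s$ give $|a_{\ell s}|\le C\omega_s^2$. Thus $k_\ell$ is smooth and, uniformly in $S$, in small $\varepsilon$, and over $\mathcal P$,

$$
k_\ell=K_\ell(b_0)+O(\varepsilon),\qquad k_\ell'=\tau K_\ell'(b_0)+O(\varepsilon),\qquad|k_\ell''|\le C. \tag{11}
$$

For a constant $\Gamma$ chosen below, put

$$
U_\ell(t)=\frac{\omega_1K_\ell(\beta_1)+\int_0^tk_\ell}{\rho_\ell},\qquad\phi(t)=1+\lambda_1ht-\Gamma t^2 .
$$

Then $U_\ell$ is strictly increasing, and $U_\ell(t_j)=Q_{j\ell}$ for $1\le j\le S-1$. Consider the $L$ arcs

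$$
t\mapsto\big(U_\ell(t),\ \phi(t)U_\ell'(t)\big),\qquad 0\le t\le t_{S-1}.
$$

The slope of the $\ell$th arc is $\phi'+\phi k_\ell'/k_\ell$. The derivative of this slope in $t$ is

$$
-2\Gamma+\phi'k_\ell'/k_\ell+\phi\,(k_\ell'/k_\ell)' .
$$

By (11), we can fix $\Gamma$, independently of $S$ and $\varepsilon$, so that this is negative whenever $|\phi|\le2$ and $|\phi'|\le|\lambda_1|h+1$. These two bounds hold once $\varepsilon$ is small. Each arc is then the graph of a concave function.

Since $\rho_\ell=\bar\rho_\ell+O(\varepsilon)$, the points of the $\ell$th arc are $(u_\ell,y_\ell)+O(\varepsilon)$. Its slopes are $\lambda_1h+\tau d_\ell+O(\varepsilon)=\mu_\ell+O(\varepsilon)$. By (T), we can fix $\varepsilon$ so small that the tangent lines to the arcs are uniformly positive on $[0,1]$ and each lies above all the other arcs. By concavity, each also lies on or above its own arc.

Let $I$ be the infimum of all these tangent lines. It is positive and concave, so it defines a link in $\mathcal L$, and its graph contains every arc. If a link with full support is wanted, replace $I$ by $\min\{I,\,Nu,\,N(1-u)\}$ with $N$ large, which leaves the arcs unchanged. Now

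$$
\int_{Q_{j-1,\ell}}^{Q_{j\ell}}\frac{du}{I(u)}=\int_{t_{j-1}}^{t_j}\frac{dt}{\phi(t)}
$$

does not depend on $\ell$. By (4), the table is $\mathcal L$-reversible.

*Step 4: volume.* Put $n=S-2$. The uniform density on the simplex, in the coordinates $\omega_1,\dots,\omega_{S-1}$, is $(S-1)!$. By Dirichlet's integral, the normalized volume of $\mathcal P$ is

$$
\frac{(S-1)!\,(2\varepsilon)^3}{|J|^S}\int_{\omega_2+\dots+\omega_{S-1}\le\varepsilon}\ \prod_{s=2}^{S-1}2\omega_s^2\,d\omega_s
=\frac{(S-1)!\,(2\varepsilon)^3}{|J|^S}\cdot\frac{4^n\varepsilon^{3n}}{(3n)!}.
$$

The $S!$ relabelings of $\mathcal P$ are all reversible. They are disjoint, because $\boldsymbol\beta$ is strictly increasing on $\mathcal P$. Multiplying by $S!$ and applying Stirling's formula gives $\overline V_S(\mathcal L)\ge(c/S)^S$. ∎

## Proof of Theorem 3

Let $P$ be the true table and let $\widehat P_n$ be the empirical table of $n$ observations. Since $P$ is positive and not reversible, Lemma 1 gives $\delta>0$ such that $\|P-Q\|_1\ge2\delta$ for every table $Q$ of $M_1$ with a link in $\mathcal G$.

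Almost surely, $\widehat P_n\to P$. Hence $\mathrm{KL}(\widehat P_n\|P)\to0$, and eventually $\|\widehat P_n-Q\|_1\ge\delta$ for all such $Q$ simultaneously. Pinsker's inequality then gives

$$
\frac1n\sum_{i=1}^n\log\frac{P(x_i,y_i)}{Q(x_i,y_i)}
=\mathrm{KL}(\widehat P_n\|Q)-\mathrm{KL}(\widehat P_n\|P)\ge\frac{\delta^2}2-o(1),
$$

uniformly in $Q$. Because $F\in\mathcal G$, the supremum of the likelihood under $M_0$ is at least the likelihood of $P$, and the theorem follows. ∎
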